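# On the failure of weak compactness in the linear dual of non-Euclidean Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** Eskandani and Raeisi defined a norm on $X^\diamond=\operatorname{span}X^*$, where $X$ is an Hadamard space with dual $X^*$. In this paper, we suppose that $X$ is a finite-dimensional topological manifold without boundary and is not Euclidean. We prove that no weakly compact subset of the completion of $X^\diamond$ approximates the unit sphere of $X^*$ with uniform error less than $1/2$. The bound holds for every norm for which the duality pairing satisfies the Cauchy–Schwarz inequality, and it is optimal in every dimension $n\ge2$. In particular, the completion in the norm of Eskandani and Raeisi is not reflexive. If $X$ is Riemannian with curvature at most $-1$, this completion contains every separable Banach space up to isomorphism. Examples show that the bound can fail in the presence of a boundary or of one non-manifold point.

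**Keywords** $CAT(0)$ space · Linear dual space · Weak compactness · Tits boundary

**Mathematics Subject Classification (2020)** 53C23 · 46B10 · 47H05

## 1 Introduction

Weak compactness of bounded sets is one of the basic tools in the theory of monotone operators on Hilbert spaces, where it is applied both to points and to values of the operator. In an Hadamard space $X$ these objects lie in different spaces. Starting from the quasilinearization of Berg and Nikolaev [2], Kakavandi and Amini [11] constructed a dual $X^*$, and Khatibzadeh and Ranjbar [12] studied monotone operators with values in it. Chaipunya and Kumam [7] worked with its linear span $X^\diamond$ and called $X$ reflexive when its closed balls are weakly sequentially compact. Eskandani and Raeisi [9] approximated common zeros in reflexive Hadamard spaces. They also defined a norm $\|\cdot\|_\diamond$ on $X^\diamond$ and proved that the duality pairing passes to the limit when a bounded sequence of points converges weakly and the dual vectors converge in norm [9, Propositions 3.5 and 3.6]. This norm has since been used in the study of monotone relations [15]. Recently, Chaipunya [6] showed on a tripod that Minty's theorem fails for both $X^*$ and $X^\diamond$.

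These results leave open whether bounded sequences of dual vectors have weakly convergent subsequences when $X$ is reflexive, either for $\|\cdot\|_\diamond$ or for a better norm. We know of no earlier result on this question.

In this paper, we give a negative answer for every non-Euclidean Hadamard space which is a topological $n$-manifold without boundary. These spaces are proper, and hence reflexive in the above sense. For every norm on $X^\diamond$ satisfying the Cauchy–Schwarz inequality and every weakly compact subset $W$ of the completion, we prove that

$$\sup_{a\ne b}\ \operatorname{dist}\Big(\Big[\tfrac1{d(a,b)}\overrightarrow{ab}\Big],W\Big)\ \ge\ \frac12 .$$

In $\mathbb R^n$ the left side vanishes for a suitable $W$. Thus any amount of curvature produces a jump of at least $1/2$. We show that this constant is optimal for each $n\geq 2$. For Riemannian Hadamard manifolds of dimension $n\ge2$ and curvature at most $-1$, we also embed every separable Banach space in the completion of $(X^\diamond,\|\cdot\|_\diamond)$. Our results limit the possible improvements of [9, Section 3.3]. The convergence theorems of [9] do not use the norm and are not affected.

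The proof applies the easy half of Grothendieck's double limit criterion [10] at infinity and uses the structure theory of Lytchak and Nagano [13, 14]. Its topological part is in the spirit of the theory of pointed Blaschke manifolds [3], but allows geodesics to branch.

## 2 Preliminaries and lemmas

We refer to [5] for $CAT(\kappa)$ spaces. Geodesics are globally minimizing, and Banach spaces are real. In an Hadamard space $(X,d)$, put

$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big[d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big].$$

The dual $X^*$ consists of the functions $[t\overrightarrow{ab}]:(x,y)\mapsto t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$, and $X^\diamond$ is their linear span. The norm of [9] is

$$\|x^\diamond\|_\diamond=\sup\frac{|\langle x^\diamond,\overrightarrow{ab}\rangle-\langle x^\diamond,\overrightarrow{xy}\rangle|}{d(a,b)+d(x,y)}=\sup_{a\ne b}\frac{|\langle x^\diamond,\overrightarrow{ab}\rangle|}{d(a,b)},$$

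where the first supremum is over quadruples with nonzero denominator. The second equality follows by taking $x=y$ and by the triangle inequality. Fix $o\in X$. Then $\|x^\diamond\|_\diamond$ is the Lipschitz constant of $y\mapsto\langle x^\diamond,\overrightarrow{oy}\rangle$.

Let $P(X)$ be the set of ordered pairs of distinct points. For $u=(a,b)$ and $v=(x,y)$ in $P(X)$, write

$$u^*=\Big[\tfrac1{d(a,b)}\overrightarrow{ab}\Big],\qquad \operatorname{cosq}(u,v)=\frac{\langle\overrightarrow{ab},\overrightarrow{xy}\rangle}{d(a,b)\,d(x,y)}.$$

The latter is the quadrilateral cosine of [2]. By [9, Proposition 3.5], the vectors $u^*$ form the unit sphere of $X^*$.

**Definition 2.1** A norm on $X^\diamond$ is *admissible* if $|\langle x^\diamond,\overrightarrow{ab}\rangle|\le\|x^\diamond\|\,d(a,b)$ for all $x^\diamond\in X^\diamond$ and $a,b\in X$.

This is the inequality used in the proof of [9, Proposition 3.6]. The smallest admissible norm is $\|\cdot\|_\diamond$.

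**Definition 2.2** Let $\beta(X)$ be the infimum of all $\varepsilon>0$ with the following property. There are a Banach space $E$ with dual $E'$, a map $\Phi:P(X)\to E$ with relatively weakly compact range, and a bounded map $\Psi:P(X)\to E'$ such that

$$|\operatorname{cosq}(u,v)-\Psi(v)(\Phi(u))|\le\varepsilon\qquad(u,v\in P(X)).\tag{1}$$

In what follows, $\lim_i$ and $\lim_j$ denote limits along a fixed free ultrafilter on $\mathbb N$.

**Lemma 2.3** (cf. [10]) *For any sequences $\{u_i\}$ and $\{v_j\}$ in $P(X)$,*

$$\big|\lim_i\lim_j\operatorname{cosq}(u_i,v_j)-\lim_j\lim_i\operatorname{cosq}(u_i,v_j)\big|\le2\beta(X).$$

*Proof* Assume (1). Let $\varphi$ be the weak limit of $\Phi(u_i)$ and $\psi$ the weak\* limit of $\Psi(v_j)$. Both iterated limits of $\Psi(v_j)(\Phi(u_i))$ equal $\psi(\varphi)$. □

Let $\partial X$ be the boundary at infinity, and give $\overline X=X\cup\partial X$ the cone topology. If $X$ is proper, then $\overline X$ is compact and metrizable. For $\xi\in\partial X$, let $t\mapsto\xi(t)$ be the ray from $o$ to $\xi$. With the angular metric $\angle$, the boundary is a complete $CAT(1)$ space of diameter at most $\pi$, denoted by $\partial_\angle X$. The comparison angle $\overline\angle_o(\xi(s),\eta(t))$ is nondecreasing in $s$ and $t$, and

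$$\angle_o(\xi,\eta)\le\overline\angle_o(\xi(s),\eta(t))\ \uparrow\ \angle(\xi,\eta)\qquad(s,t\to\infty);\tag{2}$$

see [5, Chapter II.9].

For a complete $CAT(1)$ space $Z$ of diameter at most $\pi$, the Euclidean cone $C(Z)$ is the Hadamard space with $d^2(r\xi,s\eta)=r^2+s^2-2rs\cos d(\xi,\eta)$. We regard $Z$ as its unit sphere. The space of directions at $p$ is denoted by $\Sigma_p$.

**Lemma 2.4** (Lune lemma [1]) *Let $p,\xi$ be points at distance $\pi$ in such a space $Z$, and suppose that the set $D\subset\Sigma_p$ of initial directions of geodesics from $p$ to $\xi$ is nonempty. Each of these geodesics is determined by its initial direction. The set $D$ contains every geodesic of length less than $\pi$ between two of its points. The union of the geodesics from $p$ to $\xi$ is isometric to the spherical suspension of $D$.*

This also follows from [5, Theorem II.2.14]. Indeed, the lines of $C(Z)$ parallel to the line through $p$ and $\xi$ fill a convex subcone $\mathbb R\times Y$, and $Y$ is the cone over $D$.

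A homology $n$-manifold is a locally compact, separable, finite-dimensional metric space with the local homology of $\mathbb R^n$ at every point.

**Theorem 2.5** [14, Section 2.3, Lemmas 3.1 and 3.3, Corollary 3.4]

(i) *In a $CAT(\kappa)$ homology $n$-manifold, $n\ge1$, local geodesics extend beyond their endpoints. Every space of directions is a homology $(n-1)$-manifold with the homology of $\mathbb S^{n-1}$, and at least one is isometric to $\mathbb S^{n-1}$.*

(ii) *Let compact pointed $CAT(\kappa)$ spaces $(Y_i,y_i)$ converge to a compact space $(Y,y)$ in the Gromov–Hausdorff sense. If the open balls $B(y_i,r)$ are homology $n$-manifolds, then so is $B(y,r)$.*

We use Čech cohomology $H^*$, cohomology with compact supports $H_c^*$, and singular homology $H_*$, all with coefficients in $\mathbb Z_2$. For open subsets $V$ of a locally contractible homology $m$-manifold, Poincaré duality [4, Chapter V] gives isomorphisms

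$$H_c^j(V)\cong H_{m-j}(V),\tag{3}$$

which are natural with respect to inclusions.

**Lemma 2.6** *If a closed convex cone $K\subset\mathbb R^m$ is not a linear subspace, then there is a unit vector $w\in K$ with $w\cdot v\ge0$ for all $v\in K$.*

*Proof* Let $K^+$ be the dual cone, and suppose that $K\cap K^+=\{0\}$. Then the convex set $K+K^+$ is dense, so it equals $\mathbb R^m$. Given $v\in K$, write $-v=v'+v''$ with $v'\in K$ and $v''\in K^+$. Since $-v''=v+v'\in K$, we get $v''=0$. Hence $-v\in K$, and $K$ is a subspace. □

## 3 Main results

The argument has three parts. In the first subsection, we show that the condition $\beta(X)<1/2$ passes to the cone over $\partial_\angle X$ and, for the spaces considered here, makes $\partial_\angle X$ compact. In the second, we study geodesics of length $\pi$ and obtain a criterion for a $CAT(1)$ space to be a round sphere. In the third, we deduce the lower bound in $X^\diamond$.

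### 3.1 Passage to the boundary

**Lemma 3.1** *Let $X$ be an Hadamard space with $\partial X\neq\emptyset$, and let $C=C(\partial_\angle X)$. Then $\beta(C)\le\beta(X)$.*

*Proof* For $y=r\xi\in C$, put $y_i=\xi(ri)$. If $z=s\eta$ and $r,s>0$, then

$$\frac1{ij}\langle\overrightarrow{oy_i},\overrightarrow{oz_j}\rangle=rs\cos\overline\angle_o(y_i,z_j)\to rs\cos\angle(\xi,\eta)\qquad(i,j\to\infty)$$

by (2). The left side vanishes if $rs=0$. In particular, $d(y_i,z_i)/i\to d(y,z)$. For $u=(y,z)\in P(C)$, the pair $u_i=(y_i,z_i)$ thus lies in $P(X)$ for large $i$. Since quasilinearization is additive,

$$\operatorname{cosq}(u_i,v_j)\to\operatorname{cosq}(u,v)\qquad(u,v\in P(C),\ i,j\to\infty).$$

Given (1), let $\Phi_C(u)$ be the weak limit of $\Phi(u_i)$ and $\Psi_C(v)$ the weak\* limit of $\Psi(v_j)$ along the ultrafilter. The range of $\Phi_C$ lies in the weak closure of the range of $\Phi$, and $\Psi_C$ is bounded. Taking the two limits in succession gives (1) on $C$. □

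**Proposition 3.2** *Let $X$ be a proper, geodesically complete Hadamard space with $\beta(X)<1/2$. Then $\partial_\angle X$ is compact.*

*Proof* Fix $0<\mu<1-2\beta(X)$. First, we show that each $\xi\in\partial X$ has an open neighborhood $V_\xi\subset\overline X\setminus\{o\}$ such that

$$\cos\overline\angle_o(\xi(t),x)\ge\mu\qquad(t>0,\ x\in V_\xi\cap X).\tag{4}$$

Otherwise, by the monotonicity of comparison angles, there are points $x_j\to\xi$ with $\lim_i\cos\overline\angle_o(\xi(i),x_j)<\mu$ for every $j$. On the other hand, for fixed $i$ we have $d(o,x_j)\to\infty$ and $d(o,x_j)-d(\xi(i),x_j)\to i$. Hence $\lim_j\cos\overline\angle_o(\xi(i),x_j)=1$. This cosine equals $\operatorname{cosq}((o,\xi(i)),(o,x_j))$, so Lemma 2.3 gives $1-\mu\le2\beta(X)$, a contradiction.

Finitely many sets $V_{\xi_1},\dots,V_{\xi_N}$ cover $\partial X$, and hence cover $X$ outside a bounded set. Let $R$ be large and $R/2\le d(o,x)\le R$. By (4), for some $l$,

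$$d^2\big(x,\xi_l(\mu R/2)\big)\le R^2+\frac{\mu^2R^2}4-\frac{\mu^2R^2}2=\lambda_0^2R^2,\qquad\lambda_0=\sqrt{1-\mu^2/4}.$$

Adding one ball centered at $o$, we cover $\overline B(o,R)$ by $N+1$ closed balls of radius $\lambda_0R$.

Fix $\lambda\in(\lambda_0,1)$. For any $x$ and all sufficiently large $R$, the ball $\overline B(x,R)\subset\overline B(o,R+d(o,x))$ is covered by $N+1$ closed balls of radius $\lambda R$. We now contract toward $x$, as in [13, Proposition 5.1]. For $0<r<R$, the map $y\mapsto(1-\frac rR)x\oplus\frac rRy$ is $(r/R)$-Lipschitz on $X$. By geodesic completeness, it maps $\overline B(x,R)$ onto $\overline B(x,r)$. Therefore every ball of radius $r$ is covered by $N+1$ balls of radius $\lambda r$.

Iterating, for each $\varepsilon>0$ we obtain a bound, independent of $R$, on the size of $\varepsilon R$-separated subsets of $\overline B(o,R)$. By (2), the complete space $\partial_\angle X$ is totally bounded. □

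### 3.2 Geodesics of length $\pi$

In this subsection, $Z$ is a compact $CAT(1)$ space of diameter at most $\pi$. We assume that it is a homology $m$-manifold with the homology of $\mathbb S^m$, where $m\ge1$. By Theorem 2.5, we can fix $p\in Z$ with $\Sigma_p=\mathbb S^{m-1}\subset\mathbb R^m$. Set

$$A=\{\xi\in Z:d(p,\xi)=\pi\},\qquad O=Z\setminus A.$$

For $\xi\in A$, let $K(\xi)\subset\mathbb R^m$ consist of $0$ and the positive multiples of initial directions of geodesics from $p$ to $\xi$. By compactness and Lemma 2.4, it is a closed convex cone. Local geodesics of length at most $\pi$ are geodesics [5, Proposition II.1.4], so geodesic extension gives $K(\xi)\neq\{0\}$ for some $\xi$.

**Proposition 3.3** *If $\beta(C(Z))<1/2$, then $K(\xi)$ is a linear subspace for every $\xi\in A$.*

*Proof* Suppose that $K(\xi)$ is not a subspace, and choose $w$ by Lemma 2.6. Let $c:[0,\pi]\to Z$ be the geodesic from $p$ to $\xi$ with direction $w$. Extend it to small negative times as a local geodesic, and put

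$$\rho(t)=\pi-d(c(-t),\xi)\in[0,t].$$

First, we show that $\rho(t)=o(t)$. Suppose that $\rho(t_k)\ge\varepsilon t_k$ with $\varepsilon>0$ and $t_k\downarrow0$. Let $\sigma_k$ be the geodesic from $c(-t_k)$ to $\xi$. Along a subsequence, $\sigma_k$ converges to a geodesic $\sigma$ from $p$ to $\xi$, with initial direction $v\in K(\xi)$.

For large $k$, the function $h_k(r)=d(\sigma_k(1),c(r))$ is less than $\pi/2$ on $[-t_k,1/2]$, and is therefore convex there. Moreover,

$$h_k(-t_k)=1,\qquad h_k(0)\ge\pi-d(\sigma_k(1),\xi)=1+\rho(t_k)\ge1+\varepsilon t_k.$$

It follows that $h_k(r)\ge1+\varepsilon r$ on $[0,1/2]$, and so $d(\sigma(1),c(r))\ge1+\varepsilon r$. The first variation formula gives $-v\cdot w\ge\varepsilon$, contrary to the choice of $w$.

Now consider the pairs $u_s=(c(\pi-s),\xi)$ and $v_t=(c(-t),p)$ in $C(Z)$, for small $s,t>0$. By the definition of the cone metric,

$$\operatorname{cosq}(u_s,v_t)=\frac{\cos\ell(s,t)+\cos\rho(t)+\cos s-1}{4\sin(s/2)\sin(t/2)},\tag{5}$$

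where $\ell(s,t)$ is the distance in $Z$ from $c(\pi-s)$ to $c(-t)$. For $t\le s$ we have $\ell(s,t)=\pi-s+t$, so the numerator is $-t\sin s+O(t^2)$. Hence

$$\lim_{t\to0}\operatorname{cosq}(u_s,v_t)=-\cos(s/2).\tag{6}$$

On the other hand, $|\ell(s,t)-(\pi-\rho(t))|\le s$. Thus the numerator in (5) has absolute value at most $s(\rho(t)+s)+s^2/2$, and

$$\limsup_{s\to0}|\operatorname{cosq}(u_s,v_t)|\le\frac{\rho(t)}{2\sin(t/2)}.\tag{7}$$

Take $s=1/i$ and $t=1/j$. By (6), (7) and $\rho(t)=o(t)$, the two iterated limits are $-1$ and $0$. Lemma 2.3 gives $\beta(C(Z))\ge1/2$, a contradiction. □

**Proposition 3.4** *If $K(\xi)$ is a linear subspace for every $\xi\in A$, then $Z$ is isometric to $\mathbb S^m$.*

*Proof* Let $V\subset Z$ be open and connected, and let $F\subsetneq V$ be relatively closed. By (3), the map $H_c^m(V\setminus F)\to H_c^m(V)$ is onto and $H_c^{m+1}(V\setminus F)=0$. Hence

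$$H_c^m(F)=0.\tag{8}$$

It suffices to find $\xi$ with $K(\xi)=\mathbb R^m$. Indeed, Lemma 2.4 then gives an isometric copy of $\mathbb S^m$ in $Z$, which equals $Z$ by (8). For $m=1$, any nonzero $K(\xi)$ will do. Let $m\ge2$. We proceed in four steps.

**Step 1** The open ball $O$ is contractible. By (3), $H_c^j(O)=0$ for $j\ne m$, and $H_c^m(O)\to H^m(Z)=\mathbb Z_2$ is an isomorphism. Since $Z$ has the cohomology of $\mathbb S^m$, the exact sequence of $(Z,A)$ gives

$$H^j(A)=0\qquad(j>0).\tag{9}$$

Let $G$ be the space of constant speed geodesics $c:[0,1]\to Z$ with $c(0)=p$, with the uniform metric. It is compact, and the maps $c\mapsto c(s\,\cdot)$ contract it to a point. Let $\Gamma\subset G$ consist of the geodesics of length $\pi$, and put $e(c)=c(1)$. Then $e^{-1}(A)=\Gamma$, and $e$ maps the dense subset $G\setminus\Gamma$ homeomorphically onto $O$. Therefore $\widetilde H^j(\Gamma)\cong H_c^{j+1}(O)$, so $\Gamma$ has the cohomology of $\mathbb S^{m-1}$.

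We also have

$$H^{m-1}(\Gamma')=0\qquad\text{for every closed }\Gamma'\subsetneq\Gamma.\tag{10}$$

To see this, assume $\Gamma'\neq\emptyset$ and let $G'=\{c(s\,\cdot):c\in\Gamma',\ 0\le s\le1\}$. This set is compact and contractible, and $G'\cap\Gamma=\Gamma'$. As $G\setminus\Gamma$ is dense, $G'\setminus\Gamma'$ is a proper closed subset of $G\setminus\Gamma\cong O$. By (8), $H^{m-1}(\Gamma')\cong H_c^m(G'\setminus\Gamma')=0$.

**Step 2** By Lemma 2.4, the endpoint and the initial direction identify $\Gamma$ with the compact set

$$\{(\xi,w)\in A\times\mathbb S^{m-1}:w\in K(\xi)\}.$$

By hypothesis, $(\xi,w)\mapsto(\xi,-w)$ is a free involution of $\Gamma$. Let $q:\Gamma\to Q$ be the quotient map, and write $e|_\Gamma=\bar e\circ q$. The characteristic class $\omega\in H^1(Q)$ of this double cover is pulled back from $\mathbb{RP}^{m-1}$, so $\omega^m=0$. Consider the Gysin sequence

$$H^j(Q)\xrightarrow{\,q^*\,}H^j(\Gamma)\xrightarrow{\,\operatorname{tr}\,}H^j(Q)\xrightarrow{\,\cup\,\omega\,}H^{j+1}(Q).$$

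The last nonzero power $\omega^j$ lies in the image of the transfer $\operatorname{tr}$. The transfer vanishes on $H^0(\Gamma)$, since $\Gamma$ is connected, and $H^j(\Gamma)=0$ for $0<j<m-1$. Hence $j=m-1$. Since $H^{m-1}(\Gamma)=\mathbb Z_2$, we conclude that

$$\operatorname{tr}\text{ is injective and }q^*=0\quad\text{in degree }m-1.\tag{11}$$

**Step 3** We show that $A':=e(\Gamma)$ equals $A$. Otherwise $e(G)=O\cup A'$ is a proper closed subset of $Z$. By (8), the coboundary map $H^{m-1}(A')\to H_c^m(O)=\mathbb Z_2$ is onto. By naturality for $e:(G,\Gamma)\to(O\cup A',A')$, this map factors through $e^*=q^*\bar e^*:H^{m-1}(A')\to H^{m-1}(\Gamma)$. This contradicts (11). Consequently,

$$k:=\min_{\xi\in A}\dim K(\xi)\ge1.$$

**Step 4** Suppose that $k<m$. If $\xi_l\to\xi$, then every Grassmannian limit of a subsequence of $K(\xi_l)$ is contained in $K(\xi)$, because $\Gamma$ is compact. Thus the set where $\dim K(\xi)=k$ is open in $A$, and $K$ is continuous on it. Choose a nonempty open subset $U$ of this set on which $K$ has a continuous orthonormal frame. The parts of $\Gamma$ and $Q$ over $U$ are

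$$\Gamma_U\cong U\times\mathbb S^{k-1},\qquad Q_U\cong U\times\mathbb{RP}^{k-1},$$

and $q$ restricts to the standard double cover. By the Künneth formula, every element of $H_c^{m-1}(Q_U)$ has the form

$$\sum_{i=0}^{k-1}\omega^i\cup\bar e^*a_i,\qquad a_i\in H_c^{m-1-i}(U).$$

Here $m-1-i\ge m-k>0$, so by (9) each $a_i$ maps to zero in $H^{m-1-i}(A)$. It follows that the natural map $H_c^{m-1}(Q_U)\to H^{m-1}(Q)$ is zero.

However, $H_c^{m-1}(\Gamma_U)\to H^{m-1}(\Gamma)$ is onto by (10), and its composition with $\operatorname{tr}$ is nonzero by (11). By naturality of the transfer, this composition factors through $H_c^{m-1}(Q_U)\to H^{m-1}(Q)$. This contradiction shows that $k=m$. □

### 3.3 Lower bound in $X^\diamond$

We can now prove the main theorem.

**Theorem 3.5** *Let $X$ be an Hadamard space which is a topological $n$-manifold without boundary, $2\le n<\infty$, and is not isometric to $\mathbb R^n$. Then $\beta(X)\ge1/2$. Consequently, if $E$ is the completion of $X^\diamond$ in any admissible norm and $W\subset E$ is nonempty and weakly compact, then*

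$$\sup_{u\in P(X)}\operatorname{dist}(u^*,W)\ge\frac12.\tag{12}$$

*Proof* By the Hopf–Rinow theorem and Theorem 2.5(i), $X$ is proper and geodesically complete. Suppose that $\beta(X)<1/2$. By Proposition 3.2, $Z=\partial_\angle X$ is compact.

By Dini's theorem and monotonicity, the convergence in (2) is uniform on $Z\times Z$. The maps $r\xi\mapsto\xi(ri)$ send the closed unit ball of $C(Z)$ onto $(\overline B(o,i),d/i)$, and their distortion therefore tends to zero. By Theorem 2.5(ii), the open unit ball of $C(Z)$ is a homology $n$-manifold. Its space of directions at the vertex is $Z$. Hence $Z$ satisfies the assumptions of Section 3.2 with $m=n-1$. By Lemma 3.1 and Propositions 3.3 and 3.4, $Z$ is isometric to $\mathbb S^{n-1}$.

Let $\xi,\eta\in Z$. Extend the ray from $o$ to $\xi$ to a line, with other endpoint $\xi^-$. Then $\xi^-$ is the antipode of $\xi$ in $Z$, and

$$\pi\le\angle_o(\xi,\eta)+\angle_o(\eta,\xi^-)\le\angle(\xi,\eta)+\angle(\eta,\xi^-)=\pi.$$

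Thus $\angle_o(\xi,\eta)=\angle(\xi,\eta)$, and all the angles in (2) coincide. So $r\xi\mapsto\xi(r)$ is an isometry of $C(Z)=\mathbb R^n$ onto $X$, a contradiction.

Finally, let $\varepsilon$ exceed the supremum in (12). Choose $\Phi(u)\in W$ with $\|u^*-\Phi(u)\|\le\varepsilon$. For $v=(x,y)$, admissibility shows that $\langle\,\cdot\,,\overrightarrow{xy}\rangle/d(x,y)$ extends to a functional $\Psi(v)\in E'$ of norm at most one. Then (1) holds, and $\varepsilon\ge1/2$. □

In the terminology of [8], the unit sphere of $X^*$ has De Blasi measure of weak noncompactness at least $1/2$. Example 5.1 shows that the constant cannot be increased.

**Corollary 3.6** *Let $X$ and $E$ be as in Theorem 3.5.*

(i) *Some sequence in the unit sphere of $X^*$ has no weakly convergent subsequence in $E$.*

(ii) *If $\sup_u\|u^*\|<\infty$, then $E$ is not reflexive.*

(iii) *The space $(X^\diamond,\|\cdot\|_\diamond)$ is not complete, and its completion is not reflexive.*

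*Proof* By (12), the vectors $u^*$ do not form a relatively weakly compact set. This gives (ii), and (i) follows from the Eberlein–Šmulian theorem. Since $\|[\overrightarrow{ab}]-[\overrightarrow{a'b'}]\|_\diamond\le d(a,a')+d(b,b')$ and $X$ is proper, $(X^\diamond,\|\cdot\|_\diamond)$ is $\sigma$-compact. If it were complete, Baire's theorem would make it finite-dimensional, contrary to (ii). □

## 4 Application

Hyperbolic spaces are standard settings for convex optimization on manifolds. In this section, we show that for these spaces the failure of reflexivity in Corollary 3.6(iii) takes a much stronger form.

Let $X$ be a smooth Riemannian Hadamard manifold. Identify $x^\diamond$ with the function $y\mapsto\langle x^\diamond,\overrightarrow{oy}\rangle$, so that $\|x^\diamond\|_\diamond=\sup|\nabla x^\diamond|$. Let $M_{xy}:T_yX\to T_xX$ be the differential of $\exp_x^{-1}$ at $y$. Let $\gamma:[0,L]\to X$ be the unit speed geodesic from $a$ to $b$, and put $u=(a,b)$. Since $\nabla_x\frac12d^2(x,y)=-\exp_x^{-1}y$, we have

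$$\nabla u^*(y)\cdot v=\frac1L\int_0^L\gamma'(s)\cdot M_{\gamma(s)y}v\,ds\qquad(v\in T_yX).\tag{13}$$

**Theorem 4.1** *Let $X$ be a Riemannian Hadamard manifold of finite dimension at least two, with sectional curvature at most $-1$. Then the completion of $(X^\diamond,\|\cdot\|_\diamond)$ contains an isomorphic copy of every separable Banach space.*

*Proof* Put $\nu_x=\nabla d(x,\cdot)$. Let $r=d(x,y)>0$, and let $\alpha$ be the angle between a unit vector $w\in T_xX$ and $\exp_x^{-1}y$. By the Gauss lemma and Rauch's theorem,

$$|M_{xy}^{\mathsf T}w-\cos\alpha\ \nu_x(y)|\le r/\sinh r.\tag{14}$$

Rauch's theorem also shows that a geodesic segment or ray at distance at least $R$ from a point subtends there an angle of at most $\int_{\mathbb R}dt/\sinh\sqrt{R^2+t^2}$. This tends to zero as $R\to\infty$.

First, we prove the following claim. If $V\subset\overline X$ is open and meets $\partial X$, and $\varepsilon>0$, then there are $h\in X^\diamond$ and an open set $V'\subset V\setminus\{o\}$ meeting $\partial X$ such that

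$$\|h\|_\diamond\le1,\qquad|\nabla h|\le\varepsilon\ \text{ on }X\setminus V,\qquad|\nabla h-\nu_o|\le\varepsilon\ \text{ on }V'\cap X.\tag{15}$$

We may assume that $V=\{y:\angle_o(\xi,y)<\alpha_0,\ d(o,y)>R_0\}$ for some $\xi\in\partial X$. Put $f_t=[\overrightarrow{\xi(t)\xi(t+1)}]$ and $h=\frac12(f_t-f_{3t})$. Then $\|h\|_\diamond\le1$.

We have $d(\xi(s),X\setminus V)\to\infty$ as $s\to\infty$, and $[o,y]\subset X\setminus V$ for $y\in X\setminus V$. Hence, uniformly in such $y$, the angle at $\xi(s)$ between $\xi'(s)$ and the direction of $y$ tends to $\pi$. Likewise, $\nu_{\xi(s)}(y)-\nu_{\xi(s')}(y)\to0$ uniformly as $s,s'\to\infty$. By (13) and (14), the second condition in (15) holds for large $t$.

Take a ray from $\xi(2t)$ perpendicular to $\xi'(2t)$, with endpoint $\eta$. Its distance from $\xi(s)$ is $|s-2t|$. So, for large $t$, we have $\eta\in V$. Moreover, the angle between $\xi'(s)$ and the direction of $\eta$ is close to $0$ for $s\in[t,t+1]$ and close to $\pi$ for $s\in[3t,3t+1]$. Fix such a large $t$. As $y\to\eta$, we have $d(\xi(s),y)\to\infty$ and $\nu_{\xi(s)}(y)-\nu_o(y)\to0$, uniformly for $0\le s\le3t+1$. By (13) and (14), the third condition holds on a neighborhood $V'$ of $\eta$. This proves the claim.

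For finite binary words $\sigma$, including the empty word, choose $\varepsilon_\sigma>0$ with $\sum\varepsilon_\sigma\le1/4$. Since $\partial X$ has no isolated points, we can choose recursively $V_\sigma,V'_\sigma,h_\sigma$ satisfying (15) with $\varepsilon_\sigma$, and points $y_\sigma\in V'_\sigma\cap X$, so that $V_{\sigma0}$ and $V_{\sigma1}$ are disjoint subsets of $V'_\sigma\setminus\{y_\sigma\}$. For a finitely supported real family $(a_\sigma)$, put

$$f=\sum_\sigma a_\sigma h_\sigma,\qquad N=\max_\sigma\Big|\sum_{\tau\preceq\sigma}a_\tau\Big|,$$

where $\preceq$ is the prefix order. Then $|a_\sigma|\le2N$ and $\sum|a_\sigma|\varepsilon_\sigma\le N/2$.

For $y\in X$, the words $\sigma$ with $y\in V_\sigma$ form a chain closed under prefixes. We have $y\in V'_\sigma$ for all of them except possibly the last. Hence $|\nabla f(y)|\le N+2N+N/2$. At $y_\sigma$, the gradient of $f$ is within $N/2$ of $(\sum_{\tau\preceq\sigma}a_\tau)\nu_o$. Therefore

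$$N/2\le\|f\|_\diamond\le4N.\tag{16}$$

Let $T$ be the compact space of finite and infinite binary words, regarded as a subset of $\{0,1,*\}^{\mathbb N}$ by padding with $*$. Let $T_\sigma$ be the clopen set of words with prefix $\sigma$. Then $N=\|\sum a_\sigma1_{T_\sigma}\|_\infty$, and these functions are dense in the space of continuous functions on $T$ by the Stone–Weierstrass theorem. By (16), this space embeds in the completion of $X^\diamond$. Binary expansion maps $T$ continuously onto $[0,1]$, so $C[0,1]$ embeds as well. The Banach–Mazur theorem completes the proof. □

## 5 Examples

In this section, we show that the constant in Theorem 3.5 is optimal and that the manifold assumption cannot be omitted.

**Example 5.1** For every $n\ge2$ and $\varepsilon>0$, there are a smooth non-flat Hadamard $n$-manifold $X$ and a norm compact set $W\subset (X^\diamond,\|\cdot\|_\diamond)$ such that $\operatorname{dist}(u^*,W)\le\frac12+\varepsilon$ for all $u\in P(X)$.

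Fix a smooth nonzero function $\chi:\mathbb R\to[0,1]$ supported in $[1,2]$. For small $\delta>0$, let $h''=\delta\chi h$ with $h(0)=0$ and $h'(0)=1$. Let $Y$ be the plane with metric $dr^2+h(r)^2d\theta^2$. It is an Hadamard surface with curvature $-\delta\chi(r)$ and total absolute curvature $2\pi(h'(2)-1)=O(\delta)$. Put $X=Y\times\mathbb R^{n-2}$, and let $o$ be the origin. The implied constants below depend only on $n$.

Let $P_{xy}:T_yX\to T_xX$ be parallel transport along $[y,x]$. By the Gauss–Bonnet theorem in $Y$,

$$\|P_{xy}-P_{xo}P_{oy}\|=O(\delta).\tag{17}$$

We have $M_{xy}=N_{xy}P_{xy}$, where $N_{xy}$ is symmetric with eigenvalues $1,\dots,1,\ell/J(\ell)$. Here $\ell$ is the distance between the $Y$-components of $x$ and $y$, and $J$ solves the Jacobi equation $J''=\delta\chi J$, $J(0)=0$, $J'(0)=1$ along the geodesic from the first to the second. The last eigenvalue is read as $1$ if $\ell=0$. All eigenvalues lie in $(0,1]$, so

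$$\|M_{xy}-\tfrac12P_{xy}\|\le\tfrac12.\tag{18}$$

If $d(o,x)\le1$, that geodesic meets no curvature after time $3$. Then $1\le J'\le\cosh(3\sqrt\delta)$, and

$$\|M_{xy}-P_{xy}\|=O(\delta)\qquad(d(o,x)\le1,\ y\in X).\tag{19}$$

With the notation of (13), put $\bar u=\frac1L\int_0^LP_{o\gamma(s)}\gamma'(s)\,ds$, so that $|\bar u|\le1$. Let $e_1,\dots,e_n$ be an orthonormal basis of $T_oX$, and let $u_l=(o,\exp_oe_l)$. For every unit vector $v\in T_yX$, formulas (13) and (17)–(19) give

$$\big|\nabla u^*(y)\cdot v-\tfrac12\bar u\cdot P_{oy}v\big|\le\tfrac12+O(\delta),\qquad\big|\nabla u_l^*(y)\cdot v-e_l\cdot P_{oy}v\big|=O(\delta).$$

Hence

$$\Big\|u^*-\frac12\sum_{l=1}^n(\bar u\cdot e_l)\,u_l^*\Big\|_\diamond\le\frac12+O(\delta).$$

For small $\delta$, the set $W=\{\frac12\sum t_lu_l^*:\sum t_l^2\le1\}$ has the required property. In particular, $\frac12\le\beta(X)\le\frac12+\varepsilon$.

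**Example 5.2** Let $X$ be a closed ball in a smooth Hadamard manifold. The vector field $y\mapsto M_{xy}^{\mathsf T}w$ on $X$ depends continuously, in the supremum norm, on the point $(x,w)$ of the compact unit tangent bundle over $X$. By (13), every $\nabla u^*$ lies in the closed convex hull of this compact family. Thus the unit sphere of $X^*$ is relatively norm compact in the completion, and $\beta(X)=0$. So Theorem 3.5 fails for manifolds with boundary.

**Example 5.3** Glue two copies of a Hilbert space $H$ at their origins to obtain an Hadamard space $X$ with base point $o$. Then $\langle\overrightarrow{oa},\overrightarrow{oy}\rangle$ equals $a\cdot y$ if $a$ and $y$ lie in the same copy, and $-|a||y|$ otherwise. Every element of $X^\diamond$ therefore has the form $y\mapsto a_i\cdot y+t_i|y|$ on the $i$th copy, and its norm is $\max_{i=1,2}(|a_i|+|t_i|)$. Hence the completion of $X^\diamond$ is isomorphic to a closed subspace of $H\oplus H\oplus\mathbb R^2$, and $\beta(X)=0$.

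For $H=\mathbb R^n$, the space $X$ is proper, geodesically complete, and a manifold away from $o$. So one non-manifold point can destroy the conclusion of Theorem 3.5.

For $H=\ell_2$, an orthonormal sequence $\{e_j\}$ in the first copy $\Delta$-converges to $o$, while $\langle\overrightarrow{oe_j},\overrightarrow{oy}\rangle=-|y|$ for $y$ in the second copy. Weak convergence in the sense of [11] implies $\Delta$-convergence, so no subsequence converges weakly. Thus $X$ is not reflexive in the sense of [7, 9], although its completed linear dual is a reflexive Banach space. Together with Corollary 3.6, this shows that neither kind of reflexivity implies the other.

## References

1. Ballmann, W., Brin, M.: Diameter rigidity of spherical polyhedra. Duke Math. J. **97**, 235–259 (1999)
2. Berg, I.D., Nikolaev, I.G.: Quasilinearization and curvature of Aleksandrov spaces. Geom. Dedicata **133**, 195–218 (2008)
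3. Besse, A.L.: Manifolds All of Whose Geodesics Are Closed. Springer, Berlin (1978)
4. Bredon, G.E.: Sheaf Theory, 2nd edn. Springer, New York (1997)
5. Bridson, M.R., Haefliger, A.: Metric Spaces of Non-Positive Curvature. Springer, Berlin (1999)
6. Chaipunya, P.: On an open question about the equivalence of monotone maximality and surjectivity condition in CAT(0) spaces: Negative and partially positive answers. arXiv:2610.25080 (2026)
7. Chaipunya, P., Kumam, P.: On the proximal point method in Hadamard spaces. Optimization **66**, 1647–1665 (2017)
8. De Blasi, F.S.: On a property of the unit sphere in a Banach space. Bull. Math. Soc. Sci. Math. R. S. Roumanie **21**, 259–262 (1977)
9. Eskandani, G.Z., Raeisi, M.: On the zero point problem of monotone operators in Hadamard spaces. Numer. Algorithms **80**, 1155–1179 (2019)
10. Grothendieck, A.: Critères de compacité dans les espaces fonctionnels généraux. Amer. J. Math. **74**, 168–186 (1952)
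11. Kakavandi, B.A., Amini, M.: Duality and subdifferential for convex functions on complete CAT(0) metric spaces. Nonlinear Anal. **73**, 3450–3455 (2010)
12. Khatibzadeh, H., Ranjbar, S.: Monotone operators and the proximal point algorithm in complete CAT(0) metric spaces. J. Aust. Math. Soc. **103**, 70–90 (2017)
13. Lytchak, A., Nagano, K.: Geodesically complete spaces with an upper curvature bound. Geom. Funct. Anal. **29**, 295–342 (2019). Numbering as in arXiv:1804.05189
14. Lytchak, A., Nagano, K.: Topological regularity of spaces with an upper curvature bound. J. Eur. Math. Soc. **24**, 137–165 (2022). Numbering as in arXiv:1809.06183
15. Moslemipour, A., Roohi, M.: Monotone relations in Hadamard spaces. arXiv:1906.00396 (2019)
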